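# SERIES ESTIMATION OF INDEX MODELS WITH A FIXED NUMBER OF TERMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With elliptically distributed regressors, a linear least squares fit recovers the coefficients of a single index model up to scale, whatever the link function. This paper asks what replaces ellipticity when the fit is a series with a fixed number of terms. The regressors are assumed to have a density and enough moments, and the estimator is a linear functional of the fit.

For quadratic series the answer is complete. With $d\ge3$ regressors there are two families of densities, one with cubic contours and one with an axis of symmetry. With two regressors the densities are the stationary densities of quadratic differential systems, and they fall into four families. For independent regressors with all moments, some polynomial degree suffices if and only if each marginal density has a rational score. If the support is a box, the degree must be at least $2d-1$, and this bound is sharp.

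If a suitable functional exists and does not vanish at the true regression function, the index direction can be estimated without knowing the regressor density. Under iid sampling and fourth moment conditions, the estimator is $\sqrt n$-consistent and asymptotically normal. Neither the link nor the density has to be smooth.

## 1. INTRODUCTION

Least squares has been used in two ways to estimate $\beta$ in the model $E(Y|X)=F(\beta'X)$ with $F$ unknown. The first is to fit a linear function and restrict the regressors. The slope is proportional to $\beta$ when $E(X|\beta'X)$ is linear; see Brillinger (1983), Ruud (1983), and Li and Duan (1989). By Eaton (1986), this linearity holds for every $\beta$ only for elliptical distributions.

The second is to fit a series whose length grows with the sample size. Andrews (1991, Sec. 5.3) averages the gradient of such a fit over the sample. He proves asymptotic normality and leaves $\sqrt n$-consistency open. Newey (1994, 1997) obtains the $\sqrt n$ rate for average derivatives when the regression function is smooth and the weighting density is smooth and vanishes at the boundary.

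This paper studies the intermediate case, in which the series has a fixed length. For which regressor distributions does some linear functional of the fit recover $\beta$ up to scale for every link? The leading case is the quadratic, or translog, fit that forms the polynomial part of Gallant's (1981) Fourier flexible form. White (1980) showed that such fits do not generally estimate Taylor coefficients. The question here is when they still get the ratios of the derivatives right.

To our knowledge, the answer was known only for the linear fit. Work on non-elliptical regressors has changed the estimator instead. It reweights by a density ratio (Ruud (1986), Newey and Ruud (2005), Saidi and Kuchibhotla (2026)) or models $E(X|\beta'X)$ within a nonlinear criterion (Li and Dong (2009)). Tanaka (2026) interprets quadratic fits under normal regressors. For a scalar regressor of interest, least squares coefficients are expressed as weighted average derivatives by Yitzhaki (1996) and Kolesár and Plagborg-Møller (2025).

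We consider regressors that have a density and satisfy a moment condition. Section 2 reduces the question to a differential equation. Section 3 solves the equation for quadratic series in every dimension. The solutions include skewed and heteroskedastic designs. Section 4 solves it in every degree for independent regressors and for uniform regressors on a convex body. It also shows that additive interactive series of order less than $d$ always fail on a box. Section 5 shows how to learn the functional from the regressors. Proofs are in the Appendix. Nonlinear functionals of the fit are not classified, and no efficiency claim is made.

## 2. EXACT FUNCTIONALS OF A SERIES ESTIMATOR

### 2.1. The Model and the Estimators

Let $Z(x)$ be a fixed $K$-vector of continuous functions on $R^d$, and let $\mathcal H$ be their span. The *polynomial family of degree $k\ge1$* is the case where $\mathcal H$ consists of all polynomials of total degree at most $k$.

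**ASSUMPTION A:** *(i) $d\ge2$ and $X$ has a Lebesgue density $f$. (ii) $E\|X\|^2+E\|Z(X)\|^4<\infty$. (iii) $EZ(X)Z(X)'$ is nonsingular.*

**ASSUMPTION B:** *The $(Y_i,X_i)$ are iid copies of $(Y,X)$, $EY^4<\infty$, and $E(Y|X)=g(X)=F(\beta'X)$ with $F$ measurable and $\|\beta\|=1$.*

Let $\hat g$ be the least squares fit from $\mathcal H$, and let $\Pi$ be the projection onto $\mathcal H$ in $L^2(f)$. For a linear map $\Gamma:\mathcal H\to R^d$, the estimator $\Gamma(\hat g)$ is a smooth function of sample means. Hence $\sqrt n(\Gamma(\hat g)-\Gamma(\Pi g))$ is asymptotically normal. For polynomial families the same is true of Andrews' estimator $n^{-1}\sum_i\nabla\hat g(X_i)$, which is centered at $\bar\Gamma(\Pi g)$, where $\bar\Gamma(h)=E\nabla h(X)$. Only the centering is in question.

**DEFINITION:** A nonzero linear map $\Gamma:\mathcal H\to R^d$ is *exact* if $\Gamma(\Pi g)$ is a scalar multiple of $\beta$ whenever $g(x)=F(\beta'x)$ with $\beta\neq0$ and $F$ bounded and measurable.

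The map may depend on $f$, but not on $\beta$ or $F$. The multiple may be zero for particular links.

Each $\Gamma$ has a unique *representer* $s\in\mathcal H^d$ satisfying $\Gamma(h)=Es(X)h(X)$ for all $h\in\mathcal H$. Thus

$$\Gamma(\Pi g)=Es(X)g(X).\tag{2.1}$$

We call $s$ exact when $\Gamma$ is.

### 2.2. A Characterization

Derivatives of non-smooth functions are taken in the sense of distributions.

**THEOREM 1:** *Under Assumption A, the following are equivalent for $\Gamma\ne0$.*

*(a) $\Gamma$ is exact.*

*(b) $sf$ is curl free: $\partial_j(s_lf)=\partial_l(s_jf)$ for all $j,l$.*

*(c) $sf=-\nabla w$ for some integrable function $w$.*

*If they hold, proportionality extends to all $F$ with $EF(\beta'X)^2<\infty$. In addition, every bounded $C^1$ function $g$ with bounded gradient satisfies*

$$\Gamma(\Pi g)=\int\nabla g(x)\,w(x)\,dx.\tag{2.2}$$

*If they fail and $X$ is bounded, then proportionality fails in the probit model $g(x)=\Phi(\alpha+\beta'x)$ for Lebesgue almost every $(\alpha,\beta)$.*

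**COMMENTS:** 1. That (c) implies (a) combines two known ideas. One is Stoker's (1986) integration by parts. The other is the absence of series bias when the representer lies in the span, as in Newey (1994). The converse uses characteristic functions, as Eaton (1986) does.

2. We call $w$ the *weight* of $s$. It need not equal $f$. If $w\ge0$, the multiple of $\beta$ is positive for links such as probit and logit.

3. For the polynomial family of degree $k$, (2.2) also holds for $g\in\mathcal H$. So $\bar\Gamma$ is exact if and only if some weight has the same moments as $f$ through order $k-1$. When $k=2$ and $\int w=1$,

$$\Gamma(\hat g)=\nabla\hat g(x^*),\qquad x^*=\int xw(x)\,dx.\tag{2.3}$$

The fitted quadratic is then to be differentiated at $x^*$, which can differ from the mean.

## 3. QUADRATIC SERIES

For polynomial families, exactness is preserved by invertible affine changes of coordinates, with $s$ transforming as a gradient does.

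### 3.1. Three or More Regressors

Write $x=(t,y)\in R\times R^{d-1}$. We define two types of nonzero quadratic vector field. Each comes with functions $m>0$ and $H$ such that $ms=\nabla H$, and with an open set $U$.

*Type I.* Here $s=\nabla H$ for a polynomial $H$ of degree at most three. Put $m=1$ and $U=\{s\ne0\}$.

*Type II.* Here

$$s(t,y)=\big(\tfrac b2\|y\|^2+c(t),\;A(t)y\big),\tag{3.1}$$

where $b$ is a constant, $A\not\equiv0$ is affine, and $c$ is a polynomial of degree at most two. On each interval where $A\ne0$, let $m(t)>0$ solve $(Am)'=bm$. Put

$$H(t,y)=\tfrac12A(t)m(t)\|y\|^2+\int^t c(u)m(u)\,du,\qquad U=\{s\ne0,\ A\ne0\}.\tag{3.2}$$

In both cases the complement of $U$ is a Lebesgue null set.

**THEOREM 2:** *Suppose Assumption A holds for the polynomial family of degree two and $d\ge3$. Then $s$ is exact if and only if, in suitable affine coordinates, it is of Type I or II and every point of $U$ has a neighborhood on which*

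$$f=m\cdot h(H)\quad\text{a.e., for some measurable function }h.\tag{3.3}$$

**COMMENTS:** 1. Let $D$ be a bounded component of a strict sublevel set of $H$. For Type II, suppose its closure avoids $\{A=0\}$. Then every density of the form $m\,h(H)1_D$ satisfies (3.3). Like the elliptical family, both families therefore contain an arbitrary function $h$.

2. Type I replaces ellipsoidal contours with cubic ones. Type II includes the forms

$$e^{bt}h(e^{bt}Q)\qquad\text{and}\qquad t^{b-1}h(t^bQ)\,1(t>0),$$

where $Q=\|y\|^2/2+q(t)$ and $q$ is quadratic. These correspond to $A=1$ and $A=t$.

3. Related algebraic classifications are those of Medeiros (1977) for linear integrable forms and Cerveau and Lins Neto (1996) for complex foliations of degree two. Our proof does not use them. It shows that integrability of $w$ forces any curl in $s$ to generate a rotational symmetry.

**EXAMPLE I.** Let $X=(T,\sqrt T\,W)$, where $T$ is gamma with shape $a$ and scale one, and $W\sim N(0,I_{d-1})$ is independent of $T$. The weight $t^2f$ has representer

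$$s=\big(t^2-(a+\tfrac{3-d}2)t-\tfrac12\|y\|^2,\;ty\big),$$

which is of Type II. After normalization, (2.3) gives $x^*=(a+2,0)$, whereas $EX=(a,0)$. The gradient of the fitted quadratic at $(a+2,0)$ converges to a multiple of $\beta$ for every link.

### 3.2. Two Regressors

When $d=2$, associate with $s$ the differential system

$$\dot x_1=-s_2(x),\qquad \dot x_2=s_1(x).\tag{3.4}$$

Call $f$ *stationary* if the solution started at $X$ exists for all time almost surely and has density $f$ at each time.

**THEOREM 3:** *Let $d=2$, and let $s\neq0$ have components in the polynomial family of degree $k$.*

*(a) Under Assumption A, $s$ is exact if and only if $f$ is stationary for (3.4). In that case $X$ lies on a closed orbit almost surely.*

*(b) Let $k=2$. There is a density satisfying Assumption A for which $s$ is exact if and only if (3.4) can be brought, by an affine change of coordinates and a constant change of time scale, to the form*

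$$\dot z=iz+a_1z^2+a_2z\bar z+a_3\bar z^2,\qquad z=x_1+ix_2,\tag{3.5}$$

*with complex coefficients satisfying one of the following:*

*(i) $2a_1+\bar a_2=0$;*

*(ii) $\operatorname{Im}(a_1a_2)=\operatorname{Im}(a_1^3a_3)=\operatorname{Im}(\bar a_2^3a_3)=0$;*

*(iii) $a_2=0$;*

*(iv) $a_1=2\bar a_2$ and $|a_2|=|a_3|$.*

**COMMENTS:** 1. Conditions (i)–(iv) are the Dulac–Kapteyn solution of Poincaré's center problem for quadratic systems, in the form given by Żołądek (1994). The first two are the planar versions of Types I and II. The last two, the Lotka–Volterra and codimension four families, are additional.

2. The proof shows that a polynomial system of any degree with a center yields densities for which $s$ is exact. A list like (i)–(iv) for $k=3$ would therefore have to contain every cubic system with a center. We do not attempt one.

**EXAMPLE II.** Let $(X_1,X_2,1-X_1-X_2)$ be budget shares with a Dirichlet$(\nu_1,\nu_2,\nu_3)$ distribution. The weight $x_1x_2(1-x_1-x_2)f$ has a quadratic representer, and

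$$x_j^*=(\nu_j+1)/(\nu_1+\nu_2+\nu_3+3).$$

If the $\nu_j$ are equal, then $x^*=EX$. So for uniform regressors on a triangle, Andrews' estimator with six terms converges at rate $\sqrt n$ to a multiple of $\beta$ under Assumption B alone. This holds although the density jumps at the boundary.

## 4. SERIES OF HIGHER ORDER

### 4.1. Independent Regressors

Suppose $f(x)=\prod_rf_r(x_r)$. The polynomials $A$ for which $(Af_r)'$ is a polynomial multiple of $f_r$ form an ideal. Let $A_r$ generate this ideal, with $A_r=0$ if it is trivial. Define $B_r$ by $(A_rf_r)'=B_rf_r$. Densities with $A_r\ne0$ are known in the theory of orthogonal polynomials as semiclassical weights; see Shohat (1939).

Say that $f_r$ has a *rational score* if, outside a finite set, a version of it is $C^1$ and satisfies $f_r'=Rf_r$ for a single rational function $R$.

**THEOREM 4:** *Suppose the regressors are independent and Assumption A holds for the polynomial family of degree $k$.*

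*(a) The exact representers are precisely the nonzero elements of $\mathcal H^d$ of the form*

$$s_r=-(A_r\partial_rP+B_rP)\prod_{j\ne r}A_j,\qquad r=1,\dots,d,\tag{4.1}$$

*where $P$ is a polynomial on $R^d$ and $A_j,B_j$ are evaluated at $x_j$.*

*(b) If all moments are finite, an exact functional exists in some degree if and only if every $f_r$ has a rational score.*

*(c) Suppose each marginal is normal, gamma, or beta, and put $\delta_r=0$, $1$, or $2$ accordingly. The least degree with an exact functional is $1+\sum_r\delta_r-\min_r\delta_r$.*

*(d) $\bar\Gamma$ is exact if and only if every $\log f_r$ equals a polynomial of degree at most $k+1$ almost everywhere on $R$.*

**COMMENT:** Independent elliptical regressors must be normal, which is Maxwell's theorem. Parts (b) and (d) are analogues in higher degree. Among independent regressors, a single logistic, lognormal, or Laplace coordinate rules out every degree. For beta regressors an exact functional exists, but it is never the unweighted average derivative $\bar\Gamma$.

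### 4.2. Bounded Regressors

The shape of the support restricts the series even without independence.

**THEOREM 5:** *Suppose Assumption A holds.*

*(a) Let the support of $X$ be a box $\prod_r[a_r,b_r]$. If each series function depends on at most $d-1$ coordinates, there is no exact functional. For the polynomial family of degree $k$, there is none unless $k\ge2d-1$.*

*(b) Let $X$ be uniform on a convex body $D$. The polynomial family of degree $k$ has an exact functional if and only if a nonzero polynomial of degree at most $k+1$ vanishes on $\partial D$.*

**COMMENTS:** 1. Part (a) covers the iid designs in Examples I and II of Andrews (1991). For these designs, it excludes all finite additive interactive series of order below $d$, whether polynomial, trigonometric, or Fourier flexible.

2. Independent beta regressors attain the bound $2d-1$, by Theorem 4(c). For uniform regressors on a polytope with $J$ facets, the least degree is $J-1$, by part (b).

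## 5. ASYMPTOTIC NORMALITY AND COVARIANCE MATRIX ESTIMATION

This section treats $f$ as unknown and allows any series family. Write $s=CZ$, where $C$ is a $d\times K$ matrix. Matrices of size $dK\times dK$ act on $C$ through $\operatorname{vec}C$. Define

$$L(u)=\big[(d-1-\|u\|^2)I_d+uu'\big]e^{-\|u\|^2/2},$$

$$M(x)=E\big[Z(X)Z(x)'\otimes L(X-x)\big],\qquad M=EM(X),\qquad \pi=EZ(X)Y.\tag{5.1}$$

The function $L$ is a divergence-free kernel of the kind used by Narcowich and Ward (1994). We show in the Appendix that $M$ is positive semidefinite and that its nonzero null vectors are the exact representers. Let $N$ be the orthogonal projection onto its null space.

Let $M_n(x)$, $M_n$, and $\pi_n$ be the quantities in (5.1) under the empirical distribution. Let $N_n$ project onto the eigenvectors of $M_n$ with eigenvalues at most $n^{-1/2}$, and let $\{\hat C_l\}$ be an orthonormal basis of its range. Each $\hat C_l\pi_n$ is a linear functional of $\hat g$, because $\pi_n=n^{-1}\sum_iZ(X_i)\hat g(X_i)$.

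Our estimator $\hat\beta$ is a leading unit eigenvector of

$$S_n=\sum_l(\hat C_l\pi_n)(\hat C_l\pi_n)'.\tag{5.2}$$

The sign of $\beta$ is not identified, and we adopt the convention $\hat\beta'\beta\ge0$. Put $\lambda=\|N(\beta\pi')\|^2$ and, if $\lambda>0$,

$$C_*=N(\beta\pi')/\lambda,\qquad
\psi_i=(I-\beta\beta')\big[C_*Z(X_i)Y_i-\{M^+M(X_i)C_*\}\pi\big].\tag{5.3}$$

Here $M^+$ is the Moore–Penrose inverse. Let $\hat\psi_i$ be the sample analogue of $\psi_i$, with $M^+$ replaced by $((I-N_n)M_n)^+$.

**THEOREM 6:** *Suppose Assumptions A and B hold.*

*(a) $P(\operatorname{rank}N_n=\operatorname{rank}N)\to1$. In particular, with probability tending to one, $N_n\ne0$ if and only if an exact functional exists.*

*(b) If some exact $\Gamma$ has $\Gamma(\Pi g)\ne0$, then $\lambda>0$ and, with $V=E\psi_1\psi_1'$,*

$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathrm N(0,V),\qquad n^{-1}\sum_i\hat\psi_i\hat\psi_i'\xrightarrow{p}V.$$

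**COMMENT:** The link and the density may be discontinuous, and the errors may be heteroskedastic. The second term in (5.3) accounts for learning the functional. The limits are for a fixed distribution and are not claimed to be uniform over designs that are only close to exact.

## APPENDIX

Write $u\wedge v$ for the vector with entries $u_jv_l-u_lv_j$, $j<l$.

**PROOF OF THEOREM 1:** Let $v(\xi)=Es(X)e^{i\xi'X}$. By Fourier transformation, (b) is equivalent to

$$\xi\wedge v(\xi)=0\quad\text{for all }\xi.\tag{A.1}$$

Taking $F=\cos$ and $F=\sin$ in (2.1) shows that (a) implies (A.1). Conversely, (A.1) and continuity give $a'v(\tau\beta)=0$ for all real $\tau$ whenever $a\perp\beta\neq0$. Hence $E(a's(X)|\beta'X)=0$. This gives proportionality for every square integrable link.

Clearly (c) implies (b). Now assume (A.1). Then $v_r=0$ on the hyperplane $\xi_r=0$, so $\int s_rf\,dx_r=0$ for almost every value of the other coordinates. Define

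$$w_r(x)=\int_{x_r}^\infty s_rf\,dx_r=-\int_{-\infty}^{x_r}s_rf\,dx_r.\tag{A.2}$$

Using the first expression for $x_r>0$ and the second for $x_r<0$ gives

$$\int|x_r|^j|w_r|\,dx\le E|X_r|^{j+1}|s_r(X)|,\qquad j\ge0.\tag{A.3}$$

So $w_r$ is integrable. Its Fourier transform is $v_r(\xi)/(i\xi_r)$ for $\xi_r\neq 0$. By (A.1) these transforms agree almost everywhere, so the $w_r$ equal a common $w$. This proves (c).

Integration by parts gives (2.2). For the polynomial family of degree $k$, (A.3) with $j\le k-1$ justifies it for $g\in\mathcal H$ as well.

Finally, if $X$ is bounded, then $\beta\wedge Es(X)\Phi(\alpha+\beta'X)$ is real analytic in $(\alpha,\beta)$. If it vanishes on a set of positive measure, it vanishes identically. Differentiating in $\alpha$, multiplying by $e^{-i\alpha}$, and integrating over $\alpha$ then gives $e^{-1/2}\beta\wedge v(\beta)=0$. This is (A.1). ∎

We record a consequence of the proof:

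$$\text{if $s$ is exact, then each $s_r$ depends on $x_r$.}\tag{A.4}$$

Otherwise $\int s_rf\,dx_r=0$ would give $s_rf=0$ a.e. Then $w=0$ by (A.2), and so $s=0$.

**PROOF OF THEOREM 2:** First we determine the form of an exact $s$. By (A.3), the nonzero finite measure $|w|\,dx$ has second moments. Choose affine coordinates in which its normalization has mean zero and identity covariance matrix.

Let $\Omega_{jl}=\partial_js_l-\partial_ls_j$, which is an affine function. For distinct $i,j,l$, consider the vector field

$$G=\Omega_{jl}e_i+\Omega_{li}e_j+\Omega_{ij}e_l.$$

It is affine and has divergence zero. Since $\nabla w=-sf$, we have $s_j\partial_lw-s_l\partial_jw=0$. Apply $\partial_i$ and sum over cyclic permutations of $(i,j,l)$. The second derivatives of $w$ cancel, leaving $G'\nabla w=0$.

This has two consequences. The polynomial $G's$ vanishes a.e. on $\{f>0\}$, and hence

$$G's\equiv0.\tag{A.5}$$

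Also, the flow of $G$ preserves both $w$ and Lebesgue measure. It therefore consists of affine maps that preserve the mean and covariance matrix of $|w|\,dx$. Such maps are orthogonal, so $G$ is linear and skew-symmetric.

The absence of constant and diagonal terms in $G$, for every triple, shows that $\Omega_{jl}$ is a linear combination of $x_j$ and $x_l$ alone. Put $p_{jl}=\partial_j\Omega_{jl}$, so that $\Omega_{jl}=p_{jl}x_j-p_{lj}x_l$. Skew symmetry gives

$$0=\partial_jG_i+\partial_iG_j=p_{jl}-p_{il}.$$

Thus $p_{jl}$ does not depend on $j$. For some vector $p$, therefore,

$$\Omega_{jl}=p_lx_j-p_jx_l.\tag{A.6}$$

If $p=0$, then $s$ is a gradient and is of Type I. Otherwise, rotate so that $p=\alpha e_1$ with $\alpha\ne0$.

For distinct $j,l\ge2$, (A.5) for the triple $(1,j,l)$ reads $s_jx_l=s_lx_j$. Hence $s_j=Ax_j$ for all $j\ge2$, with one affine function $A$. By (A.4), $A\not\equiv0$. The equation $\Omega_{jl}=0$ becomes $x_l\partial_jA=x_j\partial_lA$, so $A$ depends only on $t=x_1$. Finally, $\Omega_{j1}=\alpha x_j$ gives $\partial_js_1=(\alpha+A')x_j$. This is (3.1) with $b=\alpha+A'$.

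It remains to show that, for $s$ of either type, $sf$ is curl free if and only if (3.3) holds. On $U$ we have $sf=(f/m)\nabla H$ and $\nabla H\ne0$. The curl of $sf$ there is $\nabla(f/m)\wedge\nabla H$. In local coordinates whose first member is $H$, it vanishes exactly when $f/m$ does not depend on the other coordinates. So (3.3) is equivalent to $sf$ being curl free on $U$.

We show that this implies $sf$ is curl free on $R^d$. Let $\chi$ be smooth, equal to zero on $[-1,1]$, and equal to one outside $[-2,2]$. Put $\chi_\epsilon=\chi(\|s\|/\epsilon)\chi(A/\epsilon)$, omitting the second factor for Type I. The curl of $\chi_\epsilon sf$ is $(\nabla\chi_\epsilon\wedge s)f$.

By (3.1), $\nabla A\wedge s=O(|A|)$ on compact sets. It follows that $\nabla\chi_\epsilon\wedge s$ is bounded on compact sets, uniformly in $\epsilon$. It tends to zero on $U$, while $\chi_\epsilon\to1$ there. Dominated convergence completes the proof. ∎

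**PROOF OF THEOREM 3:** Let $u=(-s_2,s_1)$. Condition (b) of Theorem 1 says that $\operatorname{div}(uf)=0$.

We use the following case of Ambrosio, Gigli, and Savaré (2008, Prop. 8.1.8). If $u$ is locally Lipschitz, $\mu$ is a probability measure, $\int\|u\|\,d\mu<\infty$, and $\operatorname{div}(u\mu)=0$, then the flow of $u$ exists for all time from $\mu$-almost every point and preserves $\mu$. Thus exactness implies stationarity. The converse follows by differentiating the expectation of a test function along the flow.

By Poincaré's recurrence theorem, almost every point is recurrent under a stationary density. A recurrent point of a planar system is an equilibrium or lies on a closed orbit. The equilibria form a null set, so (a) follows.

For (b), we use the Dulac–Kapteyn theorem (Żołądek (1994)). It states that a quadratic system has a center with non-real eigenvalues if and only if it can be brought to (3.5) with one of (i)–(iv).

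Suppose there is a center. Draw a point from a density supported in a compact annulus of closed orbits. Move it along its orbit for a time that is uniform over one period. The resulting law is stationary and compactly supported. It has a density, because the flow preserves null sets.

Conversely, suppose $s$ is exact for some density. By (a) there are uncountably many closed orbits. Each encloses an equilibrium.

This equilibrium $p$ is unique and has non-real eigenvalues, by the following standard argument (see Coppel (1966)). On a line $p+\tau e$ along a real eigenvector, the normal component of $u$ would be $\gamma\tau^2$. On a line $p+\tau(q-p)$ through a second enclosed equilibrium, it would be $\gamma\tau(\tau-1)$. If $\gamma=0$, the line is invariant and the orbit cannot meet it, which is impossible. If $\gamma\ne0$, the two outer rays are crossed only in one common direction. But an orbit that winds around their endpoints must cross them in opposite directions.

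Equilibria with non-real eigenvalues are isolated. Hence one of them, $p$, is enclosed by uncountably many closed orbits, and these are nested. Suppose $p$ is not a center. By analyticity it is a focus, and after reversing time if necessary it attracts a neighborhood.

Let $\tau_0>0$ be the infimum of those $\tau$ for which uncountably many of these orbits come within distance $\tau$ of $p$. Take orbits whose distances from $p$ decrease strictly to $\tau_0$, and let $x_0$ be a limit of their points nearest to $p$. Then $x_0$ lies inside these orbits.

The point $x_0$ is neither attracted to $p$ nor spirals onto a closed orbit, since in either case all nearby points would do the same. By the Poincaré–Bendixson theorem, it lies on a closed orbit. The return map at $x_0$ is analytic and has fixed points accumulating at $x_0$, so it is the identity. This produces uncountably many closed orbits around $p$ at distances below $\tau_0$, a contradiction. Hence $p$ is a center. ∎

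**PROOF OF THEOREM 4:** Let $s$ be exact. By (A.2), for each $r$ there is a finite expansion

$$w(x)=\sum_\alpha u_{r\alpha}(x_r)\,x_{-r}^\alpha\prod_{j\ne r}f_j(x_j),\tag{A.7}$$

with bounded $u_{r\alpha}$. Any finite collection of the functions $x_{-r}^\alpha\prod_{j\ne r}f_j$ is linearly independent, and so has a dual collection of test functions.

Integrate the expansions for $r=1$ and $r=2$ against the dual functions of $x_{-1}$. The first returns $u_{1\alpha}$, and the second returns a polynomial times $f_1$. Hence $w=Wf$ for a polynomial $W$.

Expand $W=\sum_\alpha W_{r\alpha}(x_r)x_{-r}^\alpha$. The equation $\partial_r(Wf)=-s_rf$ and linear independence show that each $(W_{r\alpha}f_r)'$ is a polynomial times $f_r$. So $A_r$ divides $W$. The $A_r$ involve different variables, and therefore $W=P\prod_rA_r$. Differentiation gives (4.1).

Conversely, (4.1) implies $sf=-\nabla(Pf\prod_rA_r)$, which is curl free. This proves (a).

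For (b), suppose $A_r\ne0$. Away from the zeros of $A_r$, the function $A_rf_r$ solves a regular linear differential equation. So $f_r$ is smooth there, with $f_r'=f_r(B_r-A_r')/A_r$.

Conversely, suppose $f_r'=Rf_r$ outside a finite set. Take a polynomial $A\ne0$ that vanishes on this set and makes $AR$ a polynomial. Off the set, $(Af_r)'=(A'+AR)f_r$, and the right side is locally integrable on $R$. Thus $Af_r$ has one-sided limits at the exceptional points. These limits are zero because $f_r$ is integrable. So the equation holds in distributions, and $A_r\ne0$.

If some $A_r=0$, then (4.1) is zero. If none is zero, take $P=1$. Then $B_r\ne0$, since the nonzero integrable function $A_rf_r$ is not constant. This proves (b).

For (c), $A_r$ must vanish at each finite endpoint of the support. Otherwise $A_rf_r$ would solve a regular linear equation there and vanish on one side only. In standard form, the three cases therefore have $A_r=1$, $t$, and $t(1-t)$, and each $B_r$ has degree one. By (4.1) and (A.4), $\deg s_r\ge1+\sum_{j\ne r}\delta_j$. Equality holds when $P=1$.

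For (d), let $\sigma_r$ be the univariate polynomial of degree at most $k$ such that $E\sigma_r(X_r)q(X_r)=Eq'(X_r)$ for all $q$ of degree at most $k$. By independence, checking on monomials shows that $\bar\Gamma$ has representer $s_r=\sigma_r(x_r)$.

If this $s$ is exact, then $A_j(x_j)$ divides $\sigma_r(x_r)\neq0$ for $j\ne r$. So we may take every $A_j=1$, and $f_j'=B_jf_j$ on $R$ with $B_j\ne0$. For $j\ne r$ we have

$$0=\partial_js_r=-(\partial_r+B_r)\partial_jP.$$

Comparing degrees in $x_r$ gives $\partial_jP=0$. Hence $P$ is constant and $\deg B_r\le k$. Conversely, if each $\log f_r$ is a polynomial of degree at most $k+1$, then $\sigma_r=-(\log f_r)'$ and $w=f$. ∎

**PROOF OF THEOREM 5:** For (a), let $s$ be exact. We claim that $s_j=0$ on the faces $x_r=a_r$ and $x_r=b_r$ whenever $r\ne j$. By symmetry it suffices to exclude $s_j(x_0)>0$ at a point $x_0$ of the first face.

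For small $\epsilon>0$, the directions $v_\pm=e_j\pm\epsilon e_r$ would satisfy $v_\pm's>0$ near $x_0$. So $w$ would be nonincreasing there in both directions. By (A.2), $w=0$ where $x_r<a_r$. For a small fixed $\tau>0$ and almost every $x$ close enough to $x_0$,

$$0=w(x+\tau v_-)\le w(x)\le w(x-\tau v_+)=0.$$

Thus $s_jf=0$ near $x_0$, and hence $f=0$ there. This is impossible, since $x_0$ is in the support.

For a polynomial family, the claim shows that $s_j$ is divisible by $\prod_{r\ne j}(x_r-a_r)(b_r-x_r)$. With (A.4), this gives $k\ge2d-1$.

Now suppose each series function omits a coordinate. For $x$ in the box and $J\subset\{1,\dots,d\}$, let $x^J$ be $x$ with $x_r$ replaced by $a_r$ for all $r\in J$. Then $\sum_J(-1)^{|J|}s_j(x^J)=0$. By the claim, this reduces to $s_j(x)=s_j(x^{\{j\}})$. So $s_j$ is free of $x_j$ on the box, which the argument for (A.4) excludes.

For (b), let $s$ be exact. Inside $D$, the weight $w$ equals a nonconstant polynomial $W$ of degree at most $k+1$. On the connected complement of $D$, it is constant and integrable, hence zero. Since $\nabla w$ has no singular part, $W=0$ on $\partial D$. Conversely, for any such $W$, the Lipschitz function $W1_D$ satisfies Theorem 1(c) with $s=-\operatorname{vol}(D)\nabla W$. ∎

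**PROOF OF THEOREM 6:** Define $(T_xC)(\xi)=\xi\wedge CZ(x)e^{i\xi'x}$. Regard this as an element of the real Hilbert space of complex vector functions that are square integrable for the standard normal law of $\xi$. Then $\|T_x\|\le\sqrt d\,\|Z(x)\|$.

Put $T=ET_X$ and $T_n=n^{-1}\sum_iT_{X_i}$. Under the standard normal law, $E(\|\xi\|^2I-\xi\xi')e^{i\xi'u}=L(u)$. Therefore

$$M(x)=T^*T_x,\qquad M=T^*T,\qquad M_n=T_n^*T_n.$$

By (A.1), the nonzero null vectors of $M$ are the exact representers.

A variance calculation gives $\|T_n-T\|=O_p(n^{-1/2})$. So $\operatorname{rank}N$ eigenvalues of $M_n$ are $O_p(n^{-1})$, and the others have positive limits. This proves (a).

Let $\Delta=M_n-M$. The first order expansion of an isolated spectral projection, together with $TN=0$, gives

$$N_n-N=-M^+\Delta N-N\Delta M^++O_p(n^{-1}),\qquad \Delta N=T^*T_nN+O_p(n^{-1}).\tag{A.8}$$

Put $R=I-\beta\beta'$. By Theorem 1,

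$$RC\pi=0\quad\text{for every $C$ in the range of $N$.}\tag{A.9}$$

For an orthonormal basis $\{C_l\}$ of that range, $\lambda=\sum_l(\beta'C_l\pi)^2$, which is positive under the hypothesis of (b). Hence $S_n=\lambda\beta\beta'+O_p(n^{-1/2})$, and

$$\hat\beta-\beta=RS_n\beta/\lambda+O_p(n^{-1}).$$

Now $S_n\beta=\{N_n(\beta\pi_n')\}\pi_n$. By (A.8) and (A.9),

$$R\{N(\beta\pi_n')\}\pi_n=R\{N(\beta\pi_n')\}(\pi_n-\pi)=\lambda RC_*\pi_n+O_p(n^{-1}),$$

$$R\{(N_n-N)(\beta\pi_n')\}\pi_n=-\lambda R\{M^+T^*T_nC_*\}\pi+O_p(n^{-1}).$$

Adding these equations gives $\hat\beta-\beta=n^{-1}\sum_i\psi_i+O_p(n^{-1})$. The $\psi_i$ have finite variance. They have mean zero because $RC_*\pi=0$ and $TC_*=0$. The central limit theorem now applies.

Finally, $((I-N_n)M_n)^+\xrightarrow{p}M^+$ and $\|M_n(x)-M(x)\|\le\|T_n-T\|\,\|T_x\|$. Hence $\|\hat\psi_i-\psi_i\|\le o_p(1)\|Z(X_i)\|(1+|Y_i|)$, uniformly in $i$. The law of large numbers gives consistency of the covariance matrix estimator. ∎
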